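# ROUNDS VERSUS INEQUALITIES FOR CUTTING-PLANE OPERATORS ON THREE-VALUED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting-plane operators can be classified by the number $k$ of valid inequalities that they may inspect when deriving a cut. Pokutta showed that in the 0/1 cube $k=2$ suffices to reach the integral hull in $n$ rounds. We show that this fails once a variable can take a third value, and we find the trade-off that replaces it. Let $\rho(n,k)$ be the largest rank of a polytope in $[-1,1]^n$ with respect to the strongest operator that deduces from $k$ inequalities. There are constants $\delta,C>0$ such that, for large $n$ and all $1\le k\le\delta n$,
$$\delta\,\frac{n^2}{k}\ \le\ \rho(n,k)\ \le\ C\,\frac{n^2\log(2k)}{k}.$$
The logarithm is not needed to derive inequalities with $O(n)$-bit coefficients, and a single almost integral polytope has rank $\Theta(n^2/k)$ for all these $k$. With $2n+1$ inequalities, $n$ rounds always suffice. Hence the number of inequalities needed to guarantee linear rank is $\Theta(n)$.

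## 1. Introduction

A cutting-plane operator tightens a polytope without removing any of its integral points. The number of rounds needed to reach the integral hull is the *rank* of the polytope. For the Chvátal-Gomory operator (Chvátal [1973]) the worst-case rank in $[0,1]^n$ is now understood. After the polynomial bound of Bockmayr et al. [1999], Eisenbrand and Schulz [2003] proved an upper bound of $O(n^2\log n)$. Rothvoß and Sanità [2017] constructed polytopes of rank $\Omega(n^2)$, and Del Pia [2026] proved the matching upper bound. The lift-and-project and split operators, on the other hand, need at most $n$ rounds.

Pokutta [2011] explained this difference in terms of information. A Chvátal-Gomory cut is deduced from one valid inequality, and he showed that more than $n$ rounds can be necessary even if the right-hand side is strengthened optimally over $\{0,1\}^n$. He then asked whether this persists for any fixed number of inequalities, and showed that it does not. His transient closure uses two inequalities and has rank at most $n$.

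Operators that use $k$ inequalities have since been studied as $k$-aggregation closures (Bodur et al. [2018]) and multi-dimensional knapsack closures (Dash and Dubey [2021]); see Basu and Jiang [2020] for $k=2$. In the 0/1 cube, little is gained in the worst case by going beyond two inequalities, since the cropped cube still has rank $\Omega(n/\log(nk))$ (Dash and Dubey [2021]). The published lower bounds known to us for $k\ge2$ and variables of constant range are at most linear in $n$; see also Cornuéjols and Li [2002] and Fleming et al. [2021].

The bound of $n$ rounds rests on convexifying one variable at a time, and that argument is unavailable for general integer variables (cf. Owen and Mehrotra [2001]). One might still expect three inequalities, or some other constant number, to give linear rank when each variable takes three values. We show that no number $k=o(n)$ does.

**Contribution.** We consider polytopes in $[-1,1]^n$, equivalently in $[0,2]^n$, and the operator $K_k$ that computes the exact integral hull of any $k$ valid inequalities together with the bounding box.

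We first construct, for large $n$, a polytope whose rank exceeds $\delta n^2/k$ for every $k\le\delta n$ (Theorem 4.2). It can be chosen almost integral with two fractional vertices, or with a description by $4n$ inequalities. The bound applies to every operator that deduces from $k$ inequalities, whatever its computational power. The construction is modeled on that of Rothvoß and Sanità [2017], but their analysis of rounding does not apply to $K_k$. We have to exhibit integral points outside the polytope that escape any $k$ given valid inequalities. For this we show that a suitable subset sum equation remains solvable under $k$ arbitrary homogeneous side constraints of relative precision $O(k/n)$ (Proposition 3.3).

We then show that the dependence on $k$ is essentially correct. For $k\le n$, every valid inequality with $O(n)$-bit integral coefficients is derived in $O(n^2/k)$ rounds, and every polytope has rank $O(n^2\log(2k)/k)$ (Theorem 5.4 and Corollary 5.5). The main observation is that $k$ inequalities can round a right-hand side down to a residue class modulo $q$, where $q$ can be of order $k$ (Lemma 5.1). Finally, $2n+1$ inequalities give rank at most $n$ (Theorem 6.1).

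**Outline.** Section 2 defines the operators. Section 3 treats the subset sum problem, and Section 4 derives the lower bound from it. The upper bound is proved in Section 5. In Section 6 we determine how many inequalities linear rank requires, and Section 7 contains final remarks.

## 2. Operators deducing from $k$ inequalities

Let $[n]:=\{1,\dots,n\}$, $B:=[-1,1]^n$ and $T:=\{-1,0,1\}^n$. We write $ax$ for the scalar product and $\log$ for the logarithm to base 2. The integral hull of $P\subseteq B$ is $P_I:=\operatorname{conv}(P\cap T)$. In analogy with Pokutta [2011], a polytope $P\subseteq B$ is *almost integral* if its intersection with each facet of $B$ is integral.

**Definition 2.1.** For a closed convex set $P\subseteq B$ let
$$K_k(P):=\bigcap\operatorname{conv}(T\cap H_1\cap\dots\cap H_k),$$
where $H_1,\dots,H_k$ range over the solution sets of linear inequalities valid for $P$. The *rank* $\operatorname{rk}_k(P)$ is the least $t$ with $K_k^t(P)=P_I$. The *depth* of an inequality is the least $t$ for which it is valid for $K_k^t(P)$. We write $\rho(n,k)$ for the largest rank of a polytope $P\subseteq B$.

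For $k=1$ this is the analogue of the knapsack closure of Fischetti and Lodi [2010]. The following properties follow directly from the definition.

**Remark 2.2.**

1. $K_k(P)$ is a polytope, and $P_I\subseteq K_{k+1}(P)\subseteq K_k(P)\subseteq P$.
2. If $P\subseteq P'$, then $K_k(P)\subseteq K_k(P')$.
3. If $p\in\mathbb Z^n$, $\ell\in\mathbb Z$ and $px<\ell+1$ on $P$, then $px\le\ell$ on $K_1(P)$.

We say that an operator $\Gamma$ *deduces from $k$ inequalities* if it preserves integral points and
$$\Gamma(P)\supseteq\bigcap\Gamma(B\cap H_1\cap\dots\cap H_k),$$
with $H_1,\dots,H_k$ as above. For $k=1,2$ this includes the notions of Pokutta [2011], with $B$ in place of the unit cube. Such an operator satisfies $\Gamma(P)\supseteq K_k(P)$, and hence $\Gamma^t(P)\supseteq K_k^t(P)$ for all $t$. Lower bounds for $K_k$ therefore hold for $\Gamma$.

Disjunctive cuts fit into the same framework. Let $D_k(P)$ be the intersection of the sets $\operatorname{conv}\bigcup_{j\in[k]}(P\cap E_j)$ over all polyhedra $E_1,\dots,E_k$ that cover $T$. This operator includes every cut proved by a branch-and-bound tree with $k$ leaves.

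**Observation 2.3.** $D_{k+1}(P)\subseteq K_k(P)\subseteq D_k(P)$.

*Proof.* Given $H_1,\dots,H_k$, the polytope $\operatorname{conv}(T\cap H_1\cap\dots\cap H_k)$ and the $k$ polytopes $\operatorname{conv}(T\setminus H_j)$ cover $T$. The latter miss $P$, which gives the first inclusion.

For the second, let $ax\le b$ be valid for every $P\cap E_j$. The convex hull of $\{z\in T\cap E_j\mid az>b\}$ misses $P$, so one valid inequality cuts off all these points. Every point of $T$ satisfying the resulting $k$ inequalities satisfies $ax\le b$. □

We also need the standard lifting of inequalities from faces.

**Lemma 2.4.** *Let $P\subseteq B$ be a polytope.*

1. *Let $f,g$ be affine functions with $f\ge0$ on $P$. If $g\le0$ on $P\cap\{f=0\}$, then $g-Nf\le0$ on $P$ for all large $N$. The same holds with $<0$ in both places.*
2. *For every face $F$ of $B$ and every $t$ we have $K_k^t(P)\cap F\subseteq K_k^t(P\cap F)$.*

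*Proof.* For (1) it suffices to check the finitely many vertices of $P$.

For (2), choose an affine $f\ge0$ on $B$ that vanishes exactly on $F$. By (1), each inequality valid for $P\cap F$ agrees on $F$ with one valid for $P$. Moreover, $\operatorname{conv}(S)\cap F=\operatorname{conv}(S\cap F)$ for $S\subseteq T$. This proves the case $t=1$, and the general case follows by monotonicity. □

## 3. A subset sum problem with side constraints

In this section and the next, $n$ is larger than a suitable absolute constant and $M:=4^{\lfloor n/200\rfloor}$. For $v\in\mathbb R^n$ put
$$\langle v\rangle:=\Big(\sum_{i\in[n]}\sin^2(\pi v_i)\Big)^{1/2}.$$
We will use the elementary estimates
$$\langle v-w\rangle\le\langle v\rangle+\langle w\rangle,\qquad \langle v\rangle^2\le\pi\|v\|_1,\qquad \prod_i\cos^2(\pi v_i)\le e^{-\langle v\rangle^2}.\tag{3.1}$$

Like Rothvoß and Sanità [2017], we use a normal vector consisting of random entries and several copies of the powers of two. The next two lemmas are versions of their Diophantine lemma and their knapsack lemma.

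**Lemma 3.1.** *There is $c\in[M]^n$ with $c_n=M$ such that*

1. *on each of six disjoint sets $J_1,\dots,J_6\subseteq[n]$ the entries of $c$ are $1,2,4,\dots,M$;*
2. *$\langle\omega c\rangle^2\ge n/16$ whenever $1/M\le|\omega|\le1/2$.*

*Proof.* Fix the entries required by (1), with $c_n=M$ among them. There remain $N\ge0.9n$ entries, which we choose independently and uniformly from $[M]$.

Let $1/M\le\omega\le1/2$. Summing a geometric series gives, for a random entry,
$$|\mathbb E\cos(2\pi\omega c_i)|\le\frac1{M\sin(\pi\omega)}\le\frac12,$$
so $\mathbb E\sin^2(\pi\omega c_i)\ge1/4$. By Hoeffding's inequality, the sum of these $N$ terms is below $N/8$ with probability at most $e^{-N/32}$.

There are at most $50M\le50\cdot2^{n/100}$ multiples of $1/(100M)$ in $[1/M,1/2]$. Hence for some $c$ the sum is at least $N/8$ at all of them. Its derivative in $\omega$ is at most $\pi MN$ in absolute value. It is therefore at least $N/8-\pi N/100\ge n/16$ on the whole interval. Negative $\omega$ follow by symmetry. □

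Fix such a vector $c$ and let
$$Q:=\operatorname{conv}\{z\in T\mid cz=0\}.$$

**Lemma 3.2.** *The polytope $Q$ contains $\frac14(B\cap\{cx=0\})$. Consequently, if $ax\le1$ is valid for $Q$, then $a=\lambda c+r$ with $\lambda\in\mathbb R$ and $\|r\|_1\le4$.*

*Proof.* Put $X:=B\cap\{cx=0\}$. Let $y\in\frac12X$, and let $J$ be one of the six sets. The entries of $c$ on $J$ sum to $2M-1$, so $|\sum_{i\notin J}c_iy_i|<M$.

We round the coordinates outside $J$. Intersect an integral unit cube that lies in the box and contains $(y_i)_{i\notin J}$ with the hyperplane $\sum_{i\notin J}c_i(x_i-y_i)=0$. Each vertex of this intersection has at most one fractional coordinate. Write $(y_i)_{i\notin J}$ as a convex combination of the vertices, and round the remaining coordinate at random. This gives random $v_i\in\{-1,0,1\}$, $i\notin J$, with $\mathbb Ev_i=y_i$ and $|\sum_{i\notin J}c_iv_i|<2M$. By binary expansion we can complete $v$ on $J$ to a point of $T$ with $cv=0$.

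Then $\mathbb Ev\in Q$ agrees with $y$ outside $J$, and differs from it by at most $3/2$ in each coordinate of $J$. Averaging over the six choices of $J$ gives $w\in Q$ with $y-w\in\frac14X$. Thus $\frac12X\subseteq Q+\frac14X$, and comparing support functions gives $\frac14X\subseteq Q$.

The second claim follows because $\min_\lambda\|a-\lambda c\|_1=\max_{x\in X}ax$ by linear programming duality. □

We come to the main result of this section. Note that the side constraints may depend on $c$ and on the right-hand side.

**Proposition 3.3.** *Let $1\le m\le n/1000$ and $\eta:=1000m/n$. Let $r^1,\dots,r^m\in\mathbb R^n$ satisfy $\|r^j\|_1\le1$. For every integer $g$ with $|g|\le M/6$ there is $z\in T$ such that*
$$cz=g\qquad\text{and}\qquad|r^jz|<\eta\quad\text{for all }j\in[m].$$

The proof counts solutions by Fourier inversion, a method also used for discrepancy by Hoberg and Rothvoss [2019]. Step 2 is the pigeonhole argument behind partial colorings (Beck [1981]). Step 3 is in the spirit of the moment estimates of Banaszczyk [1993].

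*Proof. Step 1: a weighted count of solutions.* Consider the cubic spline
$$\varphi(y):=\begin{cases}1-6y^2+6|y|^3,&|y|\le\frac12,\\ 2(1-|y|)^3,&\frac12\le|y|\le1,\\ 0,&|y|\ge1.\end{cases}$$
It is nonnegative and twice continuously differentiable, and $\varphi\ge1/4$ on $[-\frac12,\frac12]$. Moreover,
$$\varphi''\ge-12\varphi.\tag{3.2}$$
Indeed, $\varphi''+12\varphi=36y(1-2y+2y^2)\ge0$ on $[0,\frac12]$, and $\varphi''\ge0$ for $y\ge\frac12$.

Write $\mathbf e(y):=e^{2\pi\mathrm iy}$. The function $\varphi$ is a multiple of the fourfold convolution of the indicator function of $[-\frac14,\frac14]$. Its Fourier transform is $\frac34\big(\sin(\pi\theta/2)/(\pi\theta/2)\big)^4$, a probability density with finite second moment. Hence there are independent random variables $\theta_1,\dots,\theta_m$ with finite second moments such that
$$\mathbb E\,\mathbf e(\theta_jy)=\varphi(y/\eta)\qquad\text{for all }y\in\mathbb R.$$

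Independently, let $\omega$ be uniform in $[-\frac12,\frac12]$, and let $z:=\xi-\xi'$, where $\xi,\xi'$ are independent and uniform in $\{0,1\}^n$. Then $z\in T$ and $\mathbb E\,\mathbf e(vz)=\prod_i\cos^2(\pi v_i)$ for $v\in\mathbb R^n$. Put
$$\beta:=\sum_{j\in[m]}\theta_jr^j,\qquad G(\omega,\theta):=\prod_{i\in[n]}\cos^2\big(\pi(\omega c_i+\beta_i)\big).$$
For $g\in\mathbb Z$ and $y\in\mathbb R^m$, exchanging expectations gives
$$S(g,y):=\mathbb E_z\Big[\mathbf 1_{\{cz=g\}}\prod_{j\in[m]}\varphi\Big(\frac{r^jz+y_j}{\eta}\Big)\Big]=\mathbb E_{\omega,\theta}\big[G(\omega,\theta)\,\mathbf e(\theta y-\omega g)\big].\tag{3.3}$$
It suffices to show that $S(g,0)>0$ for $|g|\le M/6$.

*Step 2: the homogeneous problem has many solutions.* Let $S_0:=S(0,0)$. The number $c\xi$ takes at most $nM+1$ values. Each $r^j\xi$ lies in an interval of length 1, which we divide into at most $3/\eta$ parts of length at most $\eta/2$. This divides $\{0,1\}^n$ into at most $(nM+1)(3/\eta)^m$ classes.

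The probability that $\xi$ and $\xi'$ lie in the same class is at least the reciprocal of the number of classes. In that event $cz=0$ and $\varphi(r^jz/\eta)\ge1/4$ for all $j$. Therefore
$$S_0\ \ge\ \frac{(\eta/12)^m}{nM+1}\ \ge\ e^{-n/100}.\tag{3.4}$$
For the last step we used $\ln M\le0.007n$ and, since $\eta\le1$,
$$m\ln\frac{12}\eta=\frac n{1000}\,\eta\ln\frac{12}\eta\le\frac{n\ln12}{1000}\le0.0025n.$$

Let $\nu$ be the probability measure with density $G/S_0$ with respect to the law of $(\omega,\theta)$. By (3.1) and (3.4),
$$\nu\big[\langle\omega c+\beta\rangle^2\ge n/64\big]\le e^{n/100-n/64}<\tfrac1{20}.\tag{3.5}$$

*Step 3: the vector $\beta$ is small under $\nu$.* Differentiate (3.3) twice with respect to $y_j$ at $g=0$, $y=0$. By (3.2), the left-hand side gives at least $-12\eta^{-2}S_0$. The right-hand side gives $-4\pi^2S_0\,\mathbb E_\nu\theta_j^2$. Hence $\mathbb E_\nu\theta_j^2\le3/(\pi\eta)^2$, and by (3.1)
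$$\mathbb E_\nu\langle\beta\rangle^2\le\pi\sum_{j\in[m]}\mathbb E_\nu|\theta_j|\le\frac{\sqrt3\,m}{\eta}=\frac{\sqrt3\,n}{1000}.$$
Markov's inequality yields
$$\nu\big[\langle\beta\rangle^2\ge n/64\big]<\tfrac18.\tag{3.6}$$

*Step 4: the frequency $\omega$ is small under $\nu$.* With probability at least $4/5$, neither of the events in (3.5) and (3.6) occurs. Then $\langle\omega c\rangle^2<n/16$ by (3.1), so $|\omega|<1/M$ by Lemma 3.1. This implies $\cos(2\pi\omega g)\ge1/2$. Taking real parts in (3.3), we obtain
$$\frac{S(g,0)}{S_0}=\mathbb E_\nu\cos(2\pi\omega g)\ge\frac45\cdot\frac12-\frac15>0.\qquad\square$$

## 4. An almost integral polytope of rank $\Omega(n^2/k)$

Let $u:=e_n/M$, where $e_n$ is the last unit vector, so that $cu=1$. For $0<h\le\sqrt M$ define the bipyramid
$$R(h):=\operatorname{conv}(Q\cup\{hu,-hu\}).$$
We show that one round reduces its height only by a fraction $O(k/n)$.

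**Proposition 4.1.** *Let $\eta:=8000k/n\le1/10$ and $n\le h\le\sqrt M$. Then*
$$R\big((1-5\eta)h\big)\subseteq K_k(R(h)).$$

*Proof.* Put $h':=(1-5\eta)h$. The closure contains $Q$ and is centrally symmetric, so it suffices to show that it contains $h'u$.

By Lemma 3.2 the origin is an interior point of $R(h)$. Any $k$ valid inequalities can therefore be written as $a^jx\le1$, $j\in[k]$. Let $Y$ be the convex hull of the points of $T$ that satisfy them, and suppose that $h'u\notin Y$. Since $0\in Q\subseteq Y$, there is an inequality $a^0x\le1$, valid for $Y$, with $a^0(h'u)>1$.

All $k+1$ inequalities are valid for $Q$. By Lemma 3.2 we can write $a^j=\lambda_jc+r^j$ with $\|r^j\|_1\le4$. As $|r^j(hu)|\le4/\sqrt M\le\eta$, evaluating at $hu$ and $h'u$ gives
$$\lambda_jh\le1+\eta\quad(j\in[k]),\qquad\lambda_0h'>1-\eta.$$

Since $\eta h\ge1$, there is an integer $g$ with $(1-3\eta)h\le g\le(1-2\eta)h$, and $0<g\le M/6$. Apply Proposition 3.3 to the $k+1\le2k$ vectors $r^j/4$. We obtain $z\in T$ with $cz=g$ and $|r^jz|\le\eta$ for $j=0,\dots,k$. For $j\in[k]$ we have
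$$a^jz\le(1+\eta)(1-2\eta)+\eta\le1,$$
so $z\in Y$. On the other hand,
$$a^0z>\frac{(1-\eta)(1-3\eta)}{1-5\eta}-\eta\ge\frac{1-4\eta}{1-5\eta}-\eta\ge1,$$
a contradiction. □

Define
$$R_n:=R(\sqrt M),\qquad P_n:=\big\{x\in\mathbb R^n\ \big|\ |cx|\le2\sqrt M\,(1-|x_i|)\ \text{ for all }i\in[n]\big\}.$$
Then $Q\subseteq R_n\subseteq P_n\subseteq B$. Every nonzero point of $T$ has a coordinate $\pm1$, so all integral points of $P_n$ satisfy $cx=0$. Thus both polytopes have integral hull $Q$.

The polytope $R_n$ is almost integral, because its two fractional vertices lie in the interior of $B$. The polytope $P_n$ is given by $4n$ linear inequalities with integral coefficients of $O(n)$ bits.

**Theorem 4.2.** *Let $\delta:=10^{-8}$, let $n$ be sufficiently large, and let $P\in\{R_n,P_n\}$. If $k_1,\dots,k_t\le\delta n$ are positive integers with $k_1+\dots+k_t\le\delta n^2$, then $cx\le0$ is not valid for $K_{k_t}(\cdots K_{k_1}(P)\cdots)$. In particular,*
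$$\operatorname{rk}_k(P)>\delta n^2/k\qquad\text{for all }1\le k\le\delta n.$$

*Proof.* Put $\eta_j:=8000k_j/n\le1/10$, $h_0:=\sqrt M$ and $h_j:=(1-5\eta_j)h_{j-1}$. Since $1-5\eta_j\ge e^{-10\eta_j}$, we have
$$h_j\ge2^{\lfloor n/200\rfloor}e^{-80000\,\delta n}\ge n\qquad\text{for all }j\le t.$$
By Proposition 4.1 and monotonicity, the set obtained after $j$ rounds contains $R(h_j)$. In particular the final set contains $h_tu$, which violates $cx\le0$. For the last claim take $k_j=k$ and $t=\lfloor\delta n^2/k\rfloor$. □

In the 0/1 cube, by comparison, one round with two inequalities yields the integral hull of every almost integral polytope.

## 5. Upper bounds on the rank

Throughout this section $1\le k\le n$ and $s:=\lceil8n/k\rceil\le9n/k$. Following Eisenbrand and Schulz [2003], we combine an induction over the faces of the box with a sequence of integral approximations to the target normal. The gain of a factor $k$ comes from part (2) of the next lemma.

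Let $F$ be a face of $B$ of positive dimension, and let $I$ be the set of coordinates not fixed on $F$. The *center* $o$ of $F$ is the point of $F$ with $o_i=0$ for $i\in I$. It is the only integral point of $F$ that lies on no facet of $F$. For a polytope $P\subseteq F$, a vector $p\in\mathbb Z^n$ and $\mu\in\mathbb R$, consider the condition
$$px\le\mu\quad\text{for every }x\in P\text{ that is integral or lies on a facet of }F.\tag{5.1}$$
It is inherited by subsets of $P$.

**Lemma 5.1.** *Let $P\subseteq F$ satisfy (5.1), and let $px\le\ell$ be valid for $P$, where $\ell>\mu$.*

1. *If $\ell\in\mathbb Z$, then $px\le\ell-1$ is valid for $K_1^2(P)$.*
2. *Let $q$ be a positive integer with $qs\le\ell-\mu$ and $2(q+n/s)+1\le k$. Then $px\le\ell'$ is valid for $K_k^2(P)$, where $\ell'$ is the largest integer with $\ell'<\ell$ and $\ell'\equiv po\pmod q$.*

*Proof.* By (5.1), the center $o$ does not belong to $P\cap\{px=\ell\}$.

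(1) On $P\cap\{px=\ell\}$ we have $|x_i|<1$ for all $i\in I$. By Lemma 2.4, $\pm x_i-N(\ell-px)<1$ holds on $P$ for a large integer $N$. By Remark 2.2(3), $\pm x_i\le N(\ell-px)$ holds on $K_1(P)$. A point of $K_1(P)$ with $px=\ell$ would therefore equal $o$. So $px<\ell$ on $K_1(P)$, and a second round gives $px\le\ell-1$.

(2) Let $i\in I$ and $\sigma\in\{-1,1\}$. By (5.1) and Lemma 2.4, the inequality $px\le\mu+N(1-\sigma x_i)$ is valid for $P$ for large $N$. A point $z\in T$ that satisfies it and $pz\le\ell$ also satisfies $pz+(\ell-\mu)\sigma z_i\le\ell$: use the first inequality if $\sigma z_i=1$, and the second otherwise. As $k\ge2$, it follows that
$$px+(\ell-\mu)|x_i|\le\ell\qquad\text{for all }x\in K_k(P),\ i\in I.\tag{5.2}$$
As before, this implies $px<\ell$ on $K_k(P)$. By compactness, $px\le\ell-\gamma$ is valid for $K_k(P)$ for some $\gamma>0$.

Now partition $I$ according to the residue of $p_i$ modulo $q$, and subdivide each class into groups of size at most $s$. At most $q+n/s$ groups are needed. By (5.2) and $qs\le\ell-\mu$, each group $J$ gives two inequalities
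$$px\pm q\sum_{i\in J}x_i\le\ell$$
valid for $K_k(P)$. Together with $px\le\ell-\gamma$ these are at most $k$ inequalities.

Let $z\in T\cap F$ satisfy all of them. If $\sum_{i\in J}z_i\ne0$ for some group, then $pz\le\ell-q\le\ell'$. Otherwise $pz-po=\sum_{i\in I}p_iz_i\equiv0\pmod q$, and $pz<\ell$ again gives $pz\le\ell'$. Since $K_k^2(P)$ lies in the face $F$, it is contained in the convex hull of these points $z$. □

**Lemma 5.2.** *Let $P\subseteq F$ satisfy (5.1), and let $0<\Delta\le n$. If $px\le\mu+6\Delta$ is valid for $P$, then $px\le\mu+\Delta$ has depth at most $20\min\{\Delta,s\}+3$.*

*Proof.* Suppose first that $\Delta<s$. One round makes the right-hand side integral. Then at most $\lceil5\Delta\rceil$ applications of Lemma 5.1(1) suffice, for a total of at most $10\Delta+3$ rounds.

Now let $\Delta\ge s$. Then $s\le n$, so $k\ge8$. Put $q:=\lfloor\Delta/s\rfloor\ge\Delta/(2s)$. We have
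$$2(q+n/s)+1\le4n/s+1\le k/2+1\le k.$$
Thus Lemma 5.1(2) applies as long as the current right-hand side exceeds $\mu+\Delta$. Every application lowers the right-hand side, and each one after the first lowers it by $q$. So at most $1+\lceil5\Delta/q\rceil\le1+10s$ applications are needed, each taking two rounds. □

To use Lemma 5.2 we approximate multiples of the target normal by integral vectors. Coordinatewise rounding always allows $\Delta=n$, which would give rank $O(n^2\log(2n)/k)$. A Dirichlet-type pigeonhole argument shows that a smaller $\Delta$ works at all but few scales, and replaces $\log(2n)$ by $\log(2k)$. For the Chvátal-Gomory operator in the 0/1 cube, the removal of the factor $\log n$ is due to Del Pia [2026].

**Lemma 5.3.** *Let $a\in\mathbb R^n$, $L\in\mathbb N$ and $\varepsilon_i:=2^{L-i}$. For $i\ge0$ there are $\Delta_i\in(0,n]$ and $p^i\in\mathbb Z^n$ such that*
$$\Big\|\frac{8\Delta_i}{\varepsilon_i}\,a-p^i\Big\|_1\le\frac{\Delta_i}2\qquad\text{and}\qquad\sum_{i=0}^L\min\{\Delta_i,s\}\le L+1+\frac{18n^2}k\log(5ek).$$

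*Proof.* Call $\Delta\in(0,n]$ *admissible* for $i$ if $(8\Delta/\varepsilon_i)a$ is within $\ell_1$-distance $\Delta/2$ of $\mathbb Z^n$. The value $n$ is always admissible. Let $\Delta_i$ be an admissible value in $(0,1]$ if there is one. Otherwise let it be the least admissible value, which exists by continuity. We claim that
$$\big|\{i\mid\Delta_i>w\}\big|\le2n\log(5n/w)\qquad\text{for }1\le w\le n.\tag{5.3}$$

If not, there is a finite set $A$ of indices of equal parity, all with $\Delta_i>w$, such that $2^{|A|}>\lceil4n/w\rceil^n$. For $U\subseteq A$ put $\lambda_U:=\sum_{i\in U}6w/\varepsilon_i$. Divide $\mathbb R^n/\mathbb Z^n$ into $\lceil4n/w\rceil^n$ equal cubes. There are $U\ne V$ such that $\lambda_Ua$ and $\lambda_Va$ lie in the same cube. With $\lambda:=|\lambda_U-\lambda_V|$, the vector $\lambda a$ is then within $\ell_1$-distance $w/4$ of $\mathbb Z^n$.

Let $i$ be the largest index in exactly one of $U$ and $V$. The terms with smaller indices in $A$ sum to at most a third of $6w/\varepsilon_i$. Hence $4w/\varepsilon_i\le\lambda\le8w/\varepsilon_i$. So $\Delta:=\lambda\varepsilon_i/8$ lies in $[w/2,w]$ and is admissible for $i$. This contradicts $\Delta_i>w$ and proves (5.3).

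With $s':=\min\{s,n\}\in[n/k,9n/k]$ we conclude that
$$\sum_{i=0}^L\min\{\Delta_i,s\}\le L+1+\int_1^{s'}2n\log\frac{5n}w\,dw\le L+1+2ns'\log\frac{5en}{s'},$$
which gives the claim. □

**Theorem 5.4.** *Let $P\subseteq B$ be a polytope and $1\le k\le n$. Let $ax\le b$ be valid for $P_I$, where $a$ and $b$ are integral and $\|a\|_1+|b|\le2^L$ with $L\in\mathbb N$. Then its depth with respect to $K_k$ is*
$$O\Big(L+\frac nk\big(n+\min\{L,\ n\log(2k)\}\big)\Big).$$

*Proof.* Take $\varepsilon_i$, $\Delta_i$ and $p^i$ from Lemma 5.3, and put
$$\tau_i:=\lfloor20\min\{\Delta_i,s\}\rfloor+3,\qquad\tau:=20s+3,\qquad t(d,i):=2d\tau+\sum_{j<i}\tau_j.$$
We claim that for all $d,i\ge0$ and every $d$-dimensional face $F$ of $B$,
$$ax\le b+\varepsilon_i\qquad\text{on }K_k^{t(d,i)}(P)\cap F.\tag{5.4}$$

We use induction on $d$ and, for fixed $d$, on $i$. The case $d=0$ holds because the vertices of $B$ are integral. The case $i=0$ holds because $ax-b\le2^L$ on $B$.

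Let $d\ge1$, assume (5.4) for $(d,i)$, and put $P':=K_k^{t(d,i)}(P)\cap F$. Since $\tau_i+\tau_{i+1}\le2\tau$, we have $t(d,i)\ge t(d-1,i+2)$. Thus $ax\le b+\varepsilon_i/4$ at every point of $P'$ on a facet of $F$. The same bound holds at the integral points of $P'$.

Write $\Delta:=\Delta_i$, $p:=p^i$, $\lambda:=8\Delta/\varepsilon_i$ and $\mu:=\lambda b+\frac52\Delta$. On $B$ we have $|px-\lambda ax|\le\Delta/2$. Hence $P'$ satisfies (5.1), and on $P'$
$$px\le\lambda b+8\Delta+\tfrac12\Delta=\mu+6\Delta.$$
By Lemma 5.2, $px\le\mu+\Delta$ holds on $K_k^{\tau_i}(P')$. There we have $\lambda ax\le\lambda b+4\Delta$, that is, $ax\le b+\varepsilon_{i+1}$. Lemma 2.4(2) now gives (5.4) for $(d,i+1)$.

In particular, $ax\le b+\frac12$ holds after $t(n,L+1)$ rounds, and one more round gives $ax\le b$. Finally,
$$t(n,L+1)=O\Big(ns+L+\sum_{i=0}^L\min\{\Delta_i,s\}\Big),$$
and the sum is bounded both by $(L+1)s$ and by Lemma 5.3. □

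**Corollary 5.5.**

1. *For all $1\le k\le n$ we have $\rho(n,k)=O(n^2\log(2k)/k)$.*
2. *For large $n$ and all $1\le k\le\delta n$ we have $\operatorname{rk}_k(R_n)=\Theta(n^2/k)$.*

*The implied constants are absolute.*

*Proof.* (1) By Cramer's rule, $P_I$ is described by integral inequalities whose coefficients and right-hand sides have absolute value at most $(n+1)!$. If $P_I=\emptyset$, we use $0x\le-1$. So Theorem 5.4 applies with $L=O(n\log(2n))$. For $k\le n$ we have $n\log(2n)\le n^2\log(2k)/k$, and the bound follows.

(2) The lower bound is Theorem 4.2. A point of $R_n$ with $cx=0$ puts equal weight on the two fractional vertices, so $R_n\cap\{cx=0\}=Q$. It therefore suffices to derive $\pm cx\le0$, and Theorem 5.4 applies with $L=O(n)$. □

By Observation 2.3, both statements also hold for the operator $D_k$ of $k$-term disjunctions when $k\ge2$.

## 6. Operators with rank at most $n$

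With slightly more inequalities than the box has facets, the bound known from the 0/1 cube returns.

**Theorem 6.1.** *If $k\ge2n+1$, then $\rho(n,k)\le n$.*

*Proof.* Let $P\subseteq B$ be a polytope and let $ax\le b$ be valid for $P_I$. We show by induction on $d$ that it is valid for $K_k^d(P)\cap F$ for every $d$-dimensional face $F$ of $B$. This is clear for $d=0$.

Let $d\ge1$ and $P':=K_k^{d-1}(P)\cap F$. For each of the $2d$ facets of $F$, the induction hypothesis and Lemma 2.4(1) give an inequality valid for $P'$ that agrees with $ax\le b$ on this facet. If the center of $F$ violates $ax\le b$, then it is not in $P'$, and one further valid inequality cuts it off.

Every point of $T\cap F$ satisfying these at most $2d+1$ inequalities satisfies $ax\le b$. Hence $ax\le b$ is valid for $K_k(P')$, which contains $K_k^d(P)\cap F$ by Lemma 2.4(2). □

**Corollary 6.2.** *For every fixed $C\ge1$, the least $k$ with $\rho(n,k)\le Cn$ is $\Theta(n)$.*

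*Proof.* It is at most $2n+1$ by Theorem 6.1. For large $n$ it exceeds $\delta n/C$ by Theorem 4.2. □

## 7. Conclusions

The sufficiency of two inequalities is a property of binary variables. With three values per variable, and for $k\le\delta n$, the worst-case product of the number of rounds and the number of inequalities per deduction is $n^2$, up to a factor $O(\log(2k))$. Theorem 4.2 also shows that varying $k$ between rounds, within this range, does not circumvent the lower bound.

The result quantifies the benefit of binarization (cf. Dash et al. [2018]). Substituting $x=\xi-\xi'$ turns $P_n$ into a polytope in $[0,1]^{2n}$, on which the transient closure needs at most $2n$ rounds. In the original variables, no operator that deduces from $o(n)$ inequalities finishes in $O(n)$ rounds.

One gap remains in the range $k\le\delta n$. We do not know whether the factor $\log(2k)$ in Corollary 5.5(1) is necessary. By Theorem 5.4, it can only matter for integral hulls whose description requires coefficients of superlinear bit length. Our upper bounds also use that each face of the box has only one integral point in its relative interior, so their proofs do not extend to larger domains.
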